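# Sharp Load Bounds for Mixed and Correlated Equilibria of the Social Medium Selection Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social medium selection game, each of $K$ content creators picks one of $J$ media, shares its audience with the other users of that medium, and pays a cost. Lebeau, Touati, Altman and Abuzainab showed that the loads of two pure equilibria differ by at most one on each medium. We extend their theorem to randomized play. The mean load vectors of any two correlated equilibria differ by a transfer of at most $J-1$ creators, whatever the audiences, the costs and $K$. This constant is optimal, already for mixed Nash equilibria. We also bound the variance of the loads, and we determine exactly which decreasing sharing rules obey the bound $J-1$. For these rules, the mean loads of mixed equilibria stay within $2(J-1)$ of each other when the media are nested in a tree. Finally, for creator-dependent audiences and equal costs, we show that the worst distance has order $\sqrt{JK}$ when $J\ge3$ and $K$ is large.

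## I. Introduction

Creators who post on the same medium compete for the same subscribers. A model of this competition is useful if its equilibria agree on how much content each medium receives. Lebeau, Touati, Altman and Abuzainab [1] proved such an agreement when a creator, or *seed*, earns $N_j/\ell_j-\gamma_j$ on a medium $j$ of load $\ell_j$. They showed that pure equilibria maximize an M-concave potential, and deduced that any two equilibrium load vectors differ by at most one in each coordinate [1, Thm. 4].

Pure equilibria, however, describe only part of the possible behavior. Identical seeds that cannot coordinate will randomize. Seeds that follow the advice of a platform, or that learn by regret matching, are led to correlated equilibria [2], [3]. These outcomes need not maximize the potential, so the argument of [1] does not apply. We show that their mean loads nevertheless lie in a small explicit simplex.

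*Related work.* The game is a congestion game in the sense of Rosenthal [4]. For pure equilibria, more general results than those of [1] are known. On extension-parallel networks [5], Fotakis [6] showed that every equilibrium optimizes the potential, and Fujishige et al. [7] proved that the potential is M-convex. Harks [8] recently bounded the distance between pure equilibria of integer-splittable polymatroid games with player-specific affine costs. His bound grows linearly with the number of players.

Randomized equilibria have mostly been compared with a nonatomic limit. Cominetti et al. [9] proved that mixed equilibria of general congestion games converge to Wardrop equilibria, with error bounds that depend on the cost functions. Koessler, Scarsini and Tomala [10] proved convergence for correlated and coarse correlated equilibria, which amounts to an error of $o(K)$ players. Milchtaich proved existence [11] and large-game convergence [12] of pure equilibria with player-specific utilities.

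Neyman's uniqueness theorem for correlated equilibria [13] needs convex strategy sets. With indivisible players, correlation can change welfare by an unbounded factor [14]. We know of no earlier bound on correlated equilibrium loads that is independent of both $K$ and the utility parameters.

*Contributions of this paper.* Our main result is Theorem 4. It holds for strictly decreasing utilities that are convex in the load and whose total over the users of a medium is concave. We call these utilities *regular*; they include those of [1]. The mean load of every correlated equilibrium is dominated by the nonatomic equilibrium with $K+J-1$ seeds. Hence two mean load vectors differ by a transfer of at most $J-1$ seeds. The total variance of the loads is at most $2(J-1)K$. For mixed equilibria we get a finer statement, whose integer case is the theorem of [1].

We then show that both constants are optimal, that regularity is necessary for the bound $J-1$, and that the bound fails for coarse correlated equilibria. We also treat mixed equilibria in the tree setting of [6], [7] with regular utilities, and the seed-dependent model proposed in [1] when costs are equal. We close with consequences for learning and for large $K$.

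## II. Model and Notations

There are $K\ge2$ seeds and $J\ge2$ media. Seed $k$ selects a medium $s_k$. If $n$ seeds select medium $j$, each earns $f_j(n)$, where $f_j:\{1,2,\dots\}\to\mathbb R$ is strictly decreasing.

A game has *shape* $f$ if $f_j=N_jf-\gamma_j$ for all $j$, with $N_j>0$. The *basic model* of [1] has shape $f(n)=1/n$. Adding one constant to all the $\gamma_j$ changes no equilibrium, so we do not restrict their signs.

For a random strategy profile we use the following notations:

- $X_j$ is the load of medium $j$, so that $\sum_jX_j=K$.
- $\mu_j=\mathbb E X_j$ and $C_{ij}=\operatorname{Cov}(X_i,X_j)$.
- If $\mu_j>0$, then $\mathbb E^j Z=\mathbb E[X_jZ]/\mu_j$ is the expectation as seen by a typical user of $j$.
- A product $nf(n)$ is $0$ when $n=0$.

Inequalities between vectors are coordinatewise. For vectors $\mu,\nu$ of sum $K$, let
$$d(\mu,\nu)=\tfrac12\|\mu-\nu\|_1=\sum_j\max(\mu_j,\nu_j)-K .$$
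This is the number of seeds to transfer in order to turn $\mu$ into $\nu$. It is at least $\|\mu-\nu\|_\infty$.

## III. Equilibrium Load Analysis

### A. Correlated equilibria

A random profile is a *correlated equilibrium* if, for every seed $k$ and all $i\ne j$,
$$\mathbb E\big[\mathbf 1_{\{s_k=j\}}\big(f_j(X_j)-f_i(X_i+1)\big)\big]\ge0 .$$
It is a *mixed* (Nash) equilibrium if moreover the $s_k$ are independent, and a *pure* one if they are deterministic. A *coarse correlated equilibrium* only requires that no seed gain by always selecting one fixed medium.

Summing over the seeds gives
$$\mathbb E[X_jf_j(X_j)]\ \ge\ \mathbb E[X_jf_i(X_i+1)]\qquad(i\ne j).\tag{1}$$
Conversely, every law of the loads satisfying (1) comes from a correlated equilibrium: draw the loads, then assign the seeds uniformly at random. This aggregation is standard; see for instance [10]. For a deterministic load vector $\ell$, condition (1) is the pure equilibrium condition
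$$\ell_j>0\ \Rightarrow\ f_j(\ell_j)\ge f_i(\ell_i+1)\qquad(i\ne j).\tag{2}$$

### B. Regular utilities

**Definition 1.** A strictly decreasing sequence $f$ is *regular* if $f(n)$ is convex and $nf(n)$ is concave on $\{1,2,\dots\}$.

This is a discrete counterpart of the social concavity of Even-Dar, Mansour and Nadav [15]. It is preserved by $f\mapsto Nf-\gamma$ with $N>0$. Examples are $n^{-\alpha}$ and $-n^{\alpha}$ for $0<\alpha\le1$, and $(1-q^n)/n$ for $0<q<1$.

We extend a regular $f$ to $(0,\infty)$ by making $tf(t)$ affine on $(0,2]$ and on each $[n,n+1]$. On $[n,n+1]$ this gives
$$f(t)=A_n/t-B_n,\qquad A_n=n(n+1)\big(f(n)-f(n+1)\big)>0 .$$
The extension is continuous, strictly decreasing, and tends to $+\infty$ at $0$. In the basic model it is just $N_j/t-\gamma_j$.

**Lemma 2.** *Let $f$ be regular and let $Z$ be a nonnegative integer random variable of finite mean $m$. Then $\mathbb Ef(Z+1)\ge f(m+1)$. If $m>0$, then $\mathbb E[Zf(Z)]\le mf(m)$.*

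*Proof.* The piecewise linear interpolant of the sequence $f$ is convex. It dominates the extension on $[1,\infty)$, because each piece $A_n/t-B_n$ is convex. Jensen's inequality gives the first claim.

The function $tf(t)$ is concave on $(0,\infty)$ and has limit $A_1>0$ at $0$. It therefore stays concave when given the value $0$ at $0$. Jensen's inequality gives the second claim. ∎

Suppose that all the $f_j$ are regular. For $M>0$, the *fluid load* $x(M)$ is the positive vector of sum $M$ such that
$$f_1(x_1)=\dots=f_J(x_J).$$
It is the Wardrop equilibrium of mass $M$ for the extended utilities. It exists and is unique, since $\lambda\mapsto\sum_jf_j^{-1}(\lambda)$ is a decreasing bijection from $(\max_j\inf f_j,\infty)$ onto $(0,\infty)$. For the same reason, each $x_j(M)$ increases with $M$.

### C. Properties of the equilibria

The mean load satisfies (2) up to a covariance term.

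**Lemma 3.** *In a correlated equilibrium of a game with regular utilities, if $\mu_j>0$ and $i\ne j$, then*
$$f_j(\mu_j)\ \ge\ f_i\big(\mathbb E^jX_i+1\big)=f_i\Big(\mu_i+1+\frac{C_{ij}}{\mu_j}\Big).$$

*Proof.* Divide (1) by $\mu_j$. By Lemma 2 the left side is at most $f_j(\mu_j)$. The right side is $\mathbb E^jf_i(X_i+1)$. By Lemma 2 applied under $\mathbb E^j$, it is at least $f_i(\mathbb E^jX_i+1)$. ∎

We do not need to estimate the covariances one by one. Since the total load is constant,
$$\sum_{i\ne j}C_{ij}=-C_{jj}\le0 .\tag{3}$$

**Theorem 4.** *Suppose that all the utilities are regular, as in the basic model.*

*(a) The mean load of every correlated equilibrium satisfies*
$$\mu\le x(K+J-1).$$
*If $\nu$ is the mean load of any correlated equilibrium, or if $\nu=x(K)$, then*
$$d(\mu,\nu)\le J-1 .$$

*(b) Every correlated equilibrium satisfies $\sum_j\operatorname{Var}X_j\le2(J-1)K$.*

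*(c) The mean load of every mixed equilibrium satisfies (2). If $\mu,\nu$ are two such mean loads and $\nu_i\ge\mu_i+1$ for some $i$, then $\mu_j\le\nu_j+1$ for all $j$.*

*Proof.* (a) Let $z=x(K+J-1)$ and suppose that $\mu_j>z_j$ for some $j$. For each $i\ne j$ we then have $f_j(\mu_j)<f_j(z_j)=f_i(z_i)$. Lemma 3 yields
$$\mu_i+1+C_{ij}/\mu_j>z_i .$$
Add these $J-1$ inequalities to $\mu_j>z_j$. By (3),
$$K+J-1-C_{jj}/\mu_j>K+J-1,$$
which is impossible. Thus $\mu\le z$. In both stated cases $\nu\le z$ as well, so $d(\mu,\nu)\le\sum_jz_j-K=J-1$.

(b) We claim that $-C_{ij}\le\mu_i+\mu_j$ for $i\ne j$. If one of the two means vanishes, then $C_{ij}=0$. Otherwise, name the two media so that $f_i(\mu_i)\ge f_j(\mu_j)$. Lemma 3 gives $f_i(\mu_i)\ge f_i(\mu_i+1+C_{ij}/\mu_j)$, whence $-C_{ij}\le\mu_j$. This proves the claim. By (3),
$$\sum_jC_{jj}=-2\sum_{i<j}C_{ij}\le2\sum_{i<j}(\mu_i+\mu_j)=2(J-1)K .$$

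(c) Independence gives $C_{ij}=-\sum_k\mathbb P(s_k=i)\,\mathbb P(s_k=j)\le0$ for $i\ne j$. So Lemma 3 implies (2) for the mean load.

Now let $\nu_i\ge\mu_i+1$. The conclusion is trivial if $j=i$ or $\mu_j=0$. Otherwise,
$$f_j(\mu_j)\ge f_i(\mu_i+1)\ge f_i(\nu_i)\ge f_j(\nu_j+1),$$
and hence $\mu_j\le\nu_j+1$. ∎

Two distinct integer vectors of sum $K$ meet the hypothesis of (c) in both directions. For pure equilibria, (c) therefore gives $\|\mu-\nu\|_\infty\le1$, which is [1, Thm. 4]. With two media, (a) shows that this unit bound holds unchanged for all correlated equilibria.

**Proposition 5.** *The constants of Theorem 4 are optimal in the basic model.*

*(a) For all $K,J\ge2$ and $\delta>0$, some game has a mixed and a pure equilibrium whose mean loads differ by at least $\min(K,J-1)-\delta$ on one medium.*

*(b) For fixed $J$, the supremum of $\frac1K\sum_j\operatorname{Var}X_j$ over all games and correlated equilibria tends to $2(J-1)$ as $K\to\infty$.*

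The constructions are in Appendix A. Since $d\le K$ always holds, the supremum of the distance in Theorem 4(a) is exactly $\min(K,J-1)$.

### D. Necessity of the assumptions

The unit bound for pure equilibria follows from (2) for all strictly decreasing utilities. Its extension to correlated equilibria singles out the regular ones.

**Theorem 6.** *For a strictly decreasing shape $f$, the following are equivalent.*

1. *$f$ is regular.*
2. *In every game of shape $f$, the mean loads of any two correlated equilibria are at distance at most $J-1$.*
3. *In every two-media game of shape $f$, the mean load of every correlated equilibrium is at distance at most $1$ from every pure equilibrium load.*

*Proof.* Theorem 4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose that $f$ is not regular. For $n\ge2$, write $h=f-f(n)$, $a=h(n-1)>0$ and $b=-h(n+1)>0$. We can choose $n$ so that either $a<b$ (convexity fails) or $(n-1)a>(n+1)b$ (concavity fails).

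Take $K\ge n+2$, $f_1=h$ and $f_2=\varepsilon\,(f-f(K-n+1))$. By (2), both $\ell_1=n-1$ and $\ell_1=n$ give pure equilibria for every $\varepsilon>0$. By (1), a law of $X_1$ gives a correlated equilibrium for small $\varepsilon$ as soon as
$$\mathbb E[X_1h(X_1)]>0>\mathbb E[(K-X_1)h(X_1+1)].\tag{4}$$

First let $a<b$, and choose $\frac12<q<\frac b{a+b}$. Let $X_1$ equal $n-2$, $n-1$, $n$ with probabilities $\frac q2$, $\frac12$, $\frac{1-q}2$. The left term of (4) is at least $(n-1)a/2$. The right term equals
$$\tfrac12\big[q(K-n+2)a-(1-q)(K-n)b\big],$$
which is negative for large $K$. As $\mu_1<n-1$, the distance to the equilibrium $\ell_1=n$ exceeds $1$.

Next let $(n-1)a>(n+1)b$. Let $X_1$ equal $n+1$ with probability $q$, and $n-1$ otherwise. The left term of (4) is $(1-q)(n-1)a-q(n+1)b$, which is positive for some $q>\frac12$. The right term is $q(K-n-1)h(n+2)<0$. As $\mu_1>n$, the distance to the equilibrium $\ell_1=n-1$ exceeds $1$. ∎

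Among power shapes, no bound independent of $K$ survives outside the regular range. The same is true if the equilibrium notion is weakened.

**Proposition 7.** *Let $J=3$.*

*(a) Fix $\alpha>1$. There are games of shape $n^{-\alpha}$, with $K\to\infty$, in which a correlated and a pure equilibrium have mean loads at distance $\Omega(K^{\min(1,\alpha-1)})$. For the shape $-n^\alpha$, the same holds with distance $\Omega(K^{1-1/\alpha})$.*

*(b) In the basic model with suitable fixed parameters, for every $K=3m+1$ with $m\ge1$, two coarse correlated equilibria have loads at distance $m$.*

This is also proved in Appendix A.

## IV. Extensions of the Model

### A. Groups within networks

A seed may select a network and then a group inside it, and face competition at both levels. To model this, let the $J$ media be the leaves of a rooted tree. Let $P_j$ be the set of non-root nodes on the path to leaf $j$, including $j$. For a vector $y$ indexed by the leaves, let $y_e$ be its sum over the leaves below node $e$.

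Each non-root node has a regular utility $f_e$, and a seed on $j$ earns $\sum_{e\in P_j}f_e(X_e)$. The routes of an extension-parallel network can be represented in this way [5].

The fluid load $x$ is now the positive vector of sum $K$ for which $\sum_{e\in P_j}f_e(x_e)$ does not depend on $j$. It exists and is unique. Indeed, it is the maximizer of the strictly concave function $\sum_e\int_1^{x_e}f_e$, which tends to $-\infty$ at the boundary of the simplex.

**Theorem 8.** *On a tree with $J$ leaves and regular utilities, every mixed equilibrium satisfies $d(\mu,x)\le J-1$. Hence the mean loads of two mixed equilibria are at distance at most $2(J-1)$.*

The proof uses the classical comparison of Bernoulli sums with Poisson variables, and a decomposition argument familiar from proximity theorems in integer programming [16].

*Proof.* Let $f$ be regular, and let $Z$ be a sum of independent Bernoulli variables with $\mathbb EZ=m>0$. A convex sequence $\varphi$ satisfies $\varphi(n)\ge\varphi(0)+n(\varphi(1)-\varphi(0))$. So replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot decrease $\mathbb Ef(Z+1)$. With $\Pi$ Poisson of mean $m$, Lemma 2 gives
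$$\mathbb Ef(Z+1)\le\mathbb Ef(\Pi+1)=\mathbb E[\Pi f(\Pi)]/m\le f(m).\tag{5}$$

Let $y=\mu-x$. Call a pair $(j,i)$ of distinct leaves *conformal* if $y_e>0$ on $P_j\setminus P_i$ and $y_e<0$ on $P_i\setminus P_j$.

We claim that every conformal pair has a node $e\in P_i\triangle P_j$ with $|y_e|\le1$. Suppose not. Since $\mu_j>0$, some seed selects $j$ with positive probability. The mean load of the other seeds on a node $e$ lies in $[\mu_e-1,\mu_e]$. By (5), selecting $j$ earns this seed less than $f_e(x_e)$ in expectation at each $e\in P_j\setminus P_i$. By Lemma 2, selecting $i$ earns it more than $f_e(x_e)$ at each $e\in P_i\setminus P_j$. Common nodes contribute equally. By the definition of $x$, the seed strictly prefers $i$, a contradiction.

If $y\ne0$, a conformal pair exists. Start at a leaf $j$ with $y_j>0$ and climb until the parent has a nonpositive value. Some sibling then has a negative value, and from it we descend through negative nodes to a leaf $i$.

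Let $\mathbf e_j$ denote the unit vectors. Subtract from $y$ the largest multiple of $\mathbf e_j-\mathbf e_i$ that reverses no sign at any node. One more node becomes zero. Repeating this step on the remainder, we obtain
$$y=\sum_rt_r(\mathbf e_{j_r}-\mathbf e_{i_r}),\qquad t_r>0,$$
with all pairs conformal for $y$. These vectors lie in a space of dimension $J-1$, so by Carathéodory's theorem we may take at most $J-1$ terms. Conformal terms do not cancel at any node, so the claim gives $t_r\le1$. Therefore $d(\mu,x)=\sum_rt_r\le J-1$. ∎

Independence cannot be dropped here. Appendix B gives a tree with four leaves and regular utilities in which a correlated equilibrium has mean load at distance $\Omega(\sqrt K)$ from a pure one.

### B. Seed-dependent audiences

The conclusion of [1] proposes letting the dissemination utility depend on the seed. Seed $k$ then earns $N_{kj}/X_j-\gamma_j$ on medium $j$, with $N_{kj}>0$. There need not be a potential, but pure equilibria exist [11].

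**Theorem 9.** *Suppose that all the costs $\gamma_j$ are equal. If $\ell$ is a pure equilibrium load and $\mu$ is the mean load of a coarse correlated equilibrium, then*
$$d(\ell,\mu)\le\sqrt{J(K+J)/2}+J/2 .$$
*For each fixed $J\ge3$, there are such games, with $K\to\infty$, in which two pure equilibrium loads are at distance at least $(1-o(1))\sqrt{(J-2)K/2}$.*

*Proof.* We may take the costs to be zero. Let $\sigma$ be the pure equilibrium, and let $v_k=N_{k\sigma_k}/\ell_{\sigma_k}>0$. Then $N_{kj}\le v_k(\ell_j+1)$ for all $j$.

In the coarse correlated equilibrium, let $z_{kj}=\mathbb E[\mathbf 1_{\{s_k=j\}}/X_j]$, with $0/0=0$. Then $\sum_kz_{kj}\le1$. By Jensen's inequality, always selecting $\sigma_k$ earns seed $k$ at least $N_{k\sigma_k}/(\mu_{\sigma_k}+1)$. Hence
$$\frac{v_k\,\ell_{\sigma_k}}{\mu_{\sigma_k}+1}\le\sum_jN_{kj}z_{kj}\le v_k\sum_j(\ell_j+1)z_{kj}.$$
Dividing by $v_k$ and summing over $k$ gives $\sum_j\ell_j^2/(\mu_j+1)\le K+J$. It follows that
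$$\sum_j\frac{(\ell_j-\mu_j-1)^2}{\mu_j+1}\le(K+J)-2K+(K+J)=2J .$$
By the Cauchy–Schwarz inequality, $\sum_j|\ell_j-\mu_j-1|\le\sqrt{2J(K+J)}$. This proves the upper bound. The lower bound is proved in Appendix C. ∎

The leading terms of the two bounds differ by the factor $\sqrt{J/(J-2)}$. Appendix C also shows that, with unequal costs, two pure equilibria can be $K/2$ apart.

## V. Learning and Asymptotic Behavior

### A. Learning

Suppose that the game is repeated. If every seed has vanishing average internal regret, all limit points of the empirical distribution of play are correlated equilibria. Regret matching achieves this almost surely [3]. With vanishing average external regret, the limit points are coarse correlated equilibria. Theorems 4 and 9 thus give the following.

**Corollary 10.** *Let $\bar X_T$ be the average load over $T$ rounds, and let $\ell$ be any pure equilibrium load.*

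- *In the setting of Theorem 4, vanishing internal regret implies $\limsup_Td(\bar X_T,\ell)\le J-1$.*
- *In the setting of Theorem 9, vanishing external regret implies $\limsup_Td(\bar X_T,\ell)\le\sqrt{J(K+J)/2}+J/2$.*

### B. Asymptotic analysis

We return to the basic model, with fixed parameters. Let $\gamma_m=\min_j\gamma_j$, let $G$ be the set of media of cost $\gamma_m$, and let $N_G=\sum_{j\in G}N_j$. For $j\notin G$ put $b_j=N_j/(\gamma_j-\gamma_m)$, and let $b=\sum_{j\notin G}b_j$. The market share law found in [1] for pure equilibria holds for all correlated equilibria, with a bounded error.

**Theorem 11.** *For every $K$ and every correlated equilibrium of the basic model,*
$$\Big|\mu_w-K\frac{N_w}{N_G}\Big|\le b+J-1\quad(w\in G),\qquad\mu_j<b_j\quad(j\notin G).$$
*Moreover, $\mu_j\ge b_j-1-o(1)$ for $j\notin G$ as $K\to\infty$, uniformly over the equilibria.*

*Proof.* Every fluid load has the form $x_j=N_j/(\lambda+\gamma_j)$ with $\lambda>-\gamma_m$. So $x_j<b_j$ outside $G$, and the remaining mass is split over $G$ in proportion to the $N_w$. Theorem 4(a) gives both displayed bounds.

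Now let $j\notin G$ and $w\in G$. Since $f_w(\mu_w)\to-\gamma_m=f_j(b_j)$, Lemma 3 gives $\mathbb E^wX_j\ge b_j-1-o(1)$. The last claim follows, because $K\mu_j\ge\sum_{w\in G}\mu_w\mathbb E^wX_j$ and $K-b\le\sum_{w\in G}\mu_w\le K$. ∎

## VI. Numerical Example

Take the parameters $(N_j,\gamma_j)=(100,2),(25,1),(20,1)$ used in [1], with $K=258$. The pure equilibrium loads are
$$(80,99,79),\qquad(79,100,79),\qquad(79,99,80).$$
Here $x(260)=(80,100,80)$, with common utility $-3/4$. By Theorem 4, the mean load of every correlated equilibrium lies in the triangle with vertices
$$(78,100,80),\qquad(80,98,80),\qquad(80,100,78).$$
The three pure equilibrium loads are the midpoints of its sides.

## VII. Conclusion

The mean loads predicted by the social medium selection game barely depend on how the seeds coordinate. Randomization and correlation move them by at most $J-1$ seeds, and this holds exactly for the regular shapes. The realized loads can fluctuate, with a total variance at most linear in $K$. We have not determined the best constant for the distance between two mixed equilibria on a tree, nor the exact growth exponents in Proposition 7(a).

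## References

[1] F. Lebeau, C. Touati, E. Altman and N. Abuzainab, "The social medium selection game," arXiv preprint, January 2016.

[2] R. J. Aumann, "Subjectivity and correlation in randomized strategies," *J. Math. Econ.*, vol. 1, 1974.

[3] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, 2000.

[4] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

[5] R. Holzman and N. Law-Yone, "Network structure and strong equilibrium in route selection games," *Math. Social Sci.*, vol. 46, 2003.

[6] D. Fotakis, "Congestion games with linearly independent paths: convergence time and price of anarchy," *Theory Comput. Syst.*, vol. 47, 2010.

[7] S. Fujishige, M. Goemans, T. Harks, B. Peis and R. Zenklusen, "Congestion games viewed from M-convexity," *Oper. Res. Lett.*, vol. 43, 2015.

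[8] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757, 2026.

[9] R. Cominetti, M. Scarsini, M. Schröder and N. Stier-Moses, "Approximation and convergence of large atomic congestion games," arXiv:2001.02797.

[10] F. Koessler, M. Scarsini and T. Tomala, "Convergence and correlation in large games," arXiv:2107.06312.

[11] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, 1996.

[12] I. Milchtaich, "Generic uniqueness of equilibrium in large crowding games," *Math. Oper. Res.*, vol. 25, 2000.

[13] A. Neyman, "Correlated equilibrium and potential games," *Int. J. Game Theory*, vol. 26, 1997.

[14] I. Ashlagi, D. Monderer and M. Tennenholtz, "On the value of correlation," *J. Artif. Intell. Res.*, vol. 33, 2008.

[15] E. Even-Dar, Y. Mansour and U. Nadav, "On the convergence of regret minimization dynamics in concave games," *Proc. STOC*, 2009.

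[16] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

## Appendix A. Proofs of Propositions 5 and 7

### A. Separation of scales

Fix a shape $f$ and thresholds $\theta_1,\dots,\theta_{J-1}$. Call a law of the loads *stable* if the following hold for every $i<J$:

- **(S1)** $\mathbb E[X_i(f(X_i)-\theta_i)]>0$ if $\mu_i>0$;
- **(S2)** $\mathbb E[X_j(f(X_i+1)-\theta_i)]<0$ for every $j>i$ with $\mu_j>0$.

**Lemma 12.** *Let $f_i=\varepsilon^i(f-\theta_i)$ for $i<J$, and let $f_J=\varepsilon^Jf$. A stable law satisfies (1) for all small enough $\varepsilon>0$.*

*Proof.* Inequality (1) is trivial if $\mu_j=0$. Otherwise, divide it by $\varepsilon^{\min(i,j)}$ and let $\varepsilon\to0$. The limit inequality holds strictly, by (S1) if $j<i$ and by (S2) if $i<j$. ∎

In particular, a deterministic stable vector is a pure equilibrium load for small $\varepsilon$.

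### B. Proof of Proposition 5

Let $f(n)=1/n$.

(a) Let the seeds independently select each medium $j<J$ with a small probability $p>0$, and medium $J$ otherwise. Put
$$\theta=\mathbb Ef\big(1+\mathrm{Bin}(K-1,p)\big),\qquad\theta'=\mathbb Ef\big(1+\mathrm{Bin}(K-1,1-(J-1)p)\big).$$
Take $f_j=f-\theta$ for $j<J$ and $f_J=\varepsilon(f-\theta')$. Every medium has expected utility zero, so the profile is a mixed equilibrium.

For small $p$ we have $f(2)<\theta<f(1)$. Let $r=\min(K,J-1)$. Place one seed on each of the first $r$ media and the other seeds on $J$. This satisfies (2) for small $\varepsilon$. The two mean loads on $J$ differ by $r-K(J-1)p$, which tends to $r$ as $p\to0$.

(b) Fix $0<\rho<1$ and $\frac12<\theta<\frac1{1+\rho}$, and set every threshold to $\theta$. For large $K$, let $M=K-J+1$ and $q=\rho/M$. Start from the loads $(1,\dots,1,M)$. For each $i<J$, on disjoint events of probability $q$, move all $M$ seeds of medium $J$ to medium $i$.

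Since $X_i\ge1$ for $i<J$, condition (S2) holds. Condition (S1) reads $1-\theta(1+\rho)>0$. The law is thus stable, and
$$\sum_j\operatorname{Var}X_j=(J-1)M^2q\,(2-Jq)=\big(2(J-1)\rho+o(1)\big)K .$$
Let $\rho\to1$ and compare with Theorem 4(b). ∎

### C. Proof of Proposition 7

(a) *Shape $f(n)=n^{-\alpha}$.* Let $K=3m$ with $m$ large, and put
$$q=\frac1{12m},\qquad D=\Big\lfloor\frac{m^{\min(1,\alpha-1)}}{50\alpha}\Big\rfloor .$$
Take $\theta_1=\frac34$ and $f(m+1)<\theta_2<f(m)$. The vector $(1,m,2m-1)$ is stable.

Let $X=(K-1,1,0)$ with probability $q$, and $X=(1,m+D,2m-1-D)$ otherwise. Condition (S2) holds because $X_1\ge1$ always, and $X_2\ge m$ whenever $X_3>0$. For medium 1, the expression in (S1) is at least $\frac{1-q}4-\frac3{16}>0$. For medium 2, it is at least
$$q(1-m^{-\alpha})-(m+D)\big(f(m)-f(m+D)\big)\ge\frac1{24m}-\frac{2\alpha D}{m^{\alpha}}\ge\frac1{24m}-\frac1{25m}>0 .$$
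So this law is stable too. As $\mu_2\ge(1-q)(m+D)\ge m+D-1$, the distance is at least $D-1$.

*Shape $f(n)=-n^\alpha$.* Let $K$ be large and even, and put
$$\rho=\frac1{2K},\qquad D=\lfloor\rho^{1/\alpha}K/4\rfloor,\qquad L=K-2D .$$
Let $X$ take the values $(L,D,D)$ and $(0,K/2,K/2)$. Since $X_2=X_3$, the expectations $\mathbb E^2$ and $\mathbb E^3$ coincide. Choose the probabilities so that the second value has probability $\rho$ under $\mathbb E^2$.

Take $\theta_1=-(L+\frac12)^\alpha$. Then (S1) holds for $i=1$. So does (S2), because
$$\mathbb E^2\big[(X_1+1)^\alpha\big]>(1-\rho)^\alpha(L+1)^\alpha\ge(L+\tfrac12)^\alpha .$$
Take $\theta_2$ strictly between $\mathbb E^2f(X_2+1)$ and $\mathbb E^2f(X_2)$. Both conditions then hold for $i=2$, so the law is stable.

Moreover, $\theta_2<-\rho(K/2)^\alpha\le f(2D)$. Hence the vector $(L,2D,0)$ is stable as well. The distance is at least $\mu_3\ge D=\Omega(K^{1-1/\alpha})$.

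(b) Take $(N_j,\gamma_j)=(4,2),(1,0),(1,0)$. Assign the seeds uniformly at random with loads $(1,m,2m)$. Each seed expects $4/K\ge1/m$. Always selecting medium 1 earns $2/K$, and always selecting medium 2 or 3 earns at most $1/m$. This is therefore a coarse correlated equilibrium. By symmetry, so is the one with loads $(1,2m,m)$. ∎

## Appendix B. Correlation on a Tree

Let the root have children $1$, $v$ and $4$, where $v$ has children $2$ and $3$. Let $K=2m+1$ with $m\ge16$, and take the regular utilities
$$f_1(n)=\tfrac1n-\tfrac34,\quad f_2(n)=\varepsilon\big(m+\tfrac12-n\big),\quad f_v(n)=\varepsilon^2\big(\tfrac1n-\tfrac1m\big),\quad f_3(n)=f_4(n)=\tfrac{\varepsilon^3}n .$$
For small $\varepsilon$, the vector $(1,m,0,m)$ is a pure equilibrium load.

Let $q=1/(8m)$ and $D=\lfloor\sqrt m/4\rfloor$. Let $X=(2m,0,1,0)$ with probability $q$, and $X=(1,m,D,m-D)$ otherwise. Assign the seeds uniformly at random. As in Lemma 12, it suffices to check each deviation at its leading order in $\varepsilon$.

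- Leaving 1 loses, since $\mathbb E[X_1f_1(X_1)]\ge\frac{1-q}4-\frac3{16}>0$. Joining 1 loses, since $X_1\ge1$.
- Moving from 2 to 3 or 4 loses, since $X_2=m$ whenever $X_2>0$.
- Moving from 4 to 2 or 3 loses, since $X_2=m$ and $X_v>m$ whenever $X_4>0$.
- Moving from 3 to 2 loses, since $\mathbb E[X_3(m-\frac12-X_2)]\le qm-(1-q)D/2<0$.
- Moving from 3 to 4 loses, since $\mathbb E[X_3(\frac1{X_v}-\frac1m)]>q/2-D^2/m^2\ge0$.

This is a correlated equilibrium with $\mu_3\ge(1-q)D=\Omega(\sqrt K)$.

## Appendix C. Lower Bounds for Seed-Dependent Audiences

### A. Equal costs

Let the costs be zero and let $F$ be a large integer. Put $n=F+J^2$ and $B=\lceil F(n+1)/(J-2)\rceil$. Define
$$\ell_1=B+F,\qquad\ell_t=n+J-t\quad(1<t<J),\qquad\ell_J=B .$$
Let $\ell'_t=\ell_{J+1-t}$ and $K=\sum_t\ell_t$. For $1\le t<J$ we have
$$\ell_t\,\ell'_{t+1}\le(\ell'_t+1)(\ell_{t+1}+1).\tag{6}$$
Indeed, (6) is an equality for $1<t<J-1$. For $t=1$ and $t=J-1$ it reads $(B+F)(n+1)\le(B+1)(n+J-1)$, which holds by the choice of $B$.

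Let $F_t=\sum_{i\le t}(\ell_i-\ell'_i)$. Then $F_0=F_J=0$, and $F_t=F+(t-1)(J-1-t)\in[0,\ell_t]$ for $1\le t<J$. On each medium $t$, place

- $F_t$ *mobile* seeds, with $N_{kt}=\ell_t$ and $N_{k,t+1}=\ell_{t+1}+1$;
- $\ell_t-F_t$ other seeds, with $N_{kt}=1$.

Set all unspecified audiences to $1/K$. This profile has load $\ell$. Moving every mobile seed from $t$ to $t+1$ gives a second profile, whose load on $t$ is $\ell_t-F_t+F_{t-1}=\ell'_t$.

In both profiles every seed earns at least $1/K$, so it cannot gain on a medium where its audience is $1/K$. In the first profile, a mobile seed earns $1$ whether it stays or moves to $t+1$. In the second, it does not gain by moving back, by (6). Both profiles are thus pure equilibria.

Finally, $d(\ell,\ell')\ge F$ and $K=(2+o(1))F^2/(J-2)$. This completes the proof of Theorem 9. ∎

### B. Unequal costs

Let $K=2F$, let the costs be $(0,F,0)$, and let $N_{k2}=F(F+1)$ for all $k$. Medium 2 then pays $1$ at load $F$ and $0$ at load $F+1$. Give half of the seeds $(N_{k1},N_{k3})=(1,1/K)$, and the other half $(1/K,1)$. Placing either half on medium 2 and the other half on its preferred outer medium gives a pure equilibrium. The two loads $(F,F,0)$ and $(0,F,F)$ are at distance $K/2$.
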